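\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,tabularx,array}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\TT}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\EE}{\mathcal E}
\newcommand{\MM}{\mathcal M}
\newcommand{\RT}{\mathsf R_{\mathcal T}}
\newcommand{\Rop}{R_{\mathrm{op}}}
\newcommand{\Rsp}{R_{\mathrm{split}}}
\newcommand{\Rdu}{R_{\mathrm{dual}}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}
\title{\textbf{Why One Code Serves Every Future Task:}\\[.3em]\textbf{A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A record is often written before anyone knows which decision it will support. Soltanalian showed that, for a compact family of later tasks, the least mutual information that keeps every regret small is an operational coding rate, and is also the value of a posterior-splitting program and of its dual. We prove this theorem by one cycle of four inequalities. Rejection sampling reproduces the retained state in total variation, so a single code serves all tasks without quantization, task nets, or type counting. A quadratic penalty produces both the optimal split and the dual multipliers, without a separation theorem. The converse lands directly in the dual, so the endpoint needs no treatment of its own. The argument also proves more: strict feasibility can be dropped, and the coding theorem holds for every family of bounded finite-action tasks. We add short proofs of the two finite-information boundaries, from one martingale construction, and of the collective composition spectrum, from a union bound.
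\end{abstract}

\section{Coding before the question}
An archive is compressed today and consulted next year. A sensor reports once, and several users act on the report. In both cases the encoder knows the family of possible decisions, but not the member that will be chosen.

Soltanalian \cite{sol} measures the cost of this ordering by \emph{future-task information}. His main theorem \cite[Theorem~3]{sol}, built on a reduction to a calibrated decision state \cite[Theorem~2]{sol}, identifies this quantity with the best rate of a block code and gives two variational formulas for it. Our purpose is a simpler proof of that theorem at full strength. No result of \cite{sol} is assumed.

\subsection{The central simplification}
The difficulty appears to be the number of tasks: one code must meet infinitely many constraints. The original proof makes the problem finite. It discretizes the retained state, the source, and the task family, and then controls the accumulated error.

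These steps disappear if the code aims at the joint law of evidence and retained state. A code that reproduces this law in total variation reproduces the risk of every bounded decision, and its encoder never refers to a task. The rest of the proof is arranged as a cycle,
\begin{equation}\label{eq:cycle}
 \Rop\le\RT\le\Rsp\le\Rdu\le\Rop,
\end{equation}
through the coding rate, the information curve, the splitting program, and its dual. Table~\ref{tab:compare} lists what is replaced.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{.17\linewidth}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Step}&\textbf{In \cite[Appendix A]{sol}}&\textbf{Here}\\
\midrule
Achievability&Calibration, two quantizations, a task net, type covering with several distortions, and a diagonal limit&A geometric series and the weak law of large numbers\\
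Converse&Time sharing, then lower semicontinuity of the curve in $D$&The same information inequality, applied to a Lagrangian\\
Attainment and duality&Compactness, separation in $\mathbb R\times C(T)$, Riesz representation, and strict feasibility&Compactness and one derivative\\
\bottomrule
\end{tabularx}
\caption{Two proofs of the future-task coding theorem.}
\label{tab:compare}
\end{table}

\subsection{Relation to information theory and optimization}
The model and the theorem statements below, apart from the indicated extensions, are due to Soltanalian \cite{sol}. He credits Dembo and Weissman \cite{dw} with a coding theorem for families of distortion constraints. Posterior splitting is familiar from information design \cite{kg}. Furutanpey and Bunte \cite{fb} compare coding rates for finitely many tasks. Subsequent work studies acquisition before the question \cite[Section~2.3]{sol2} and libraries of minimax encoders \cite{tang} in finite models. We know of no earlier proof of the full theorem other than the original one.

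The tools are established. Simulating a channel with shared randomness is the subject of the reverse Shannon theorem of Bennett, Shor, Smolin, and Thapliyal \cite{bsst}. Steinberg and Verd\'u \cite{sv} connect simulation with rate--distortion theory. Winter \cite[Section~VI]{winter} derives finite-alphabet rate--distortion achievability from channel simulation, and this is the closest antecedent of our first inequality. Harsha et al.\ \cite{hjmr} simulate channels by rejection sampling; the truncated fixed-length sampler below is a variant of that in Cao et al.\ \cite[Lemma~1 and Theorem~2]{cao}. We prove the estimate we need. Reading multipliers off a quadratic penalty is the method of McShane \cite{mcshane}; see also \cite{bo}. The description of a singular part through a likelihood-ratio martingale goes back to Andersen and Jessen \cite{aj}.

The contribution is the combination of these ideas into \eqref{eq:cycle}, the resulting removal of hypotheses, and the shorter arguments for the two companion characterizations in Sections~\ref{sec:boundary} and~\ref{sec:spectrum}.

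\section{Evidence, tasks, and regret}
The world $\Theta$ and the evidence $Y$ are standard Borel random variables. A task $t$ in a nonempty family $\TT$ has finitely many actions and measurable losses $\ell_t(a,\theta)\in[0,1]$. A \emph{retained state} $U$ is the output of a channel from $Y$. Put
\[
 b_U(t)=\E\min_a\E[\ell_t(a,\Theta)\mid U],\qquad
 \Delta_t(U)=b_U(t)-b_Y(t),\qquad
 \Delta_\TT(U)=\sup_{t\in\TT}\Delta_t(U).
\]
The future-task information at tolerance $D\ge0$ is
\[
 \RT(D)=\inf\{I(Y;U):\Delta_\TT(U)\le D\}\in[0,\infty].
\]
Logarithms have base two, $h_2$ is binary entropy, and total variation lies in $[0,1]$. We use the chain rule and data processing freely, together with their consequence
\begin{equation}\label{eq:super}
 \sum_iI(\xi_i;U)\le I(\xi_1,\ldots,\xi_n;U)
 \qquad\text{for independent }\xi_1,\ldots,\xi_n.
\end{equation}

\section{The information that a common code must carry}
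The \emph{decision-regret state} is the following function of $Y$:
\[
 X(t,a)=\E[\ell_t(a,\Theta)\mid Y]-\min_{a'}\E[\ell_t(a',\Theta)\mid Y].
\]
If a random action $\widehat a$ is conditionally independent of $\Theta$ given $Y$, conditioning on $(Y,\widehat a)$ gives the first identity below. Minimizing over functions of $U$ gives the second:
\begin{equation}\label{eq:regret}
 \E\ell_t(\widehat a,\Theta)-b_Y(t)=\E X(t,\widehat a),\qquad
 \Delta_t(U)=\E\min_a\E[X(t,a)\mid U].
\end{equation}

\paragraph{The compact setting.}
The hypotheses of \cite{sol} are that a compact metric space $T$ indexes the tasks, that each task has action set $[d]$, and that $X$ is a Borel random element of a norm-compact set $\EE\subset C(T\times[d])$. The preliminary reduction is already short, and we include its original argument for completeness.

\begin{theorem}[Calibrated reduction]\label{thm:state}
In the compact setting, let $U$ be a retained state, let $Z_0=\E[X\mid U]$, and generate $Z$ from $X$ through the channel $P_{Z_0\mid X}$. Then
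\[
 \E[X\mid Z]=Z,\qquad
 \Delta_t(Z)=\Delta_t(U)=\E\min_aZ(t,a),\qquad
 I(Y;Z)=I(X;Z)\le I(Y;U).
\]
Hence $\RT(D)$ is the infimum of $I(X;Z)$ subject to $\E[X\mid Z]=Z$ and $\sup_t\E\min_aZ(t,a)\le D$, and is determined by the law of $X$. When $I(Y;U)<\infty$,
\[
 I(Y;U)-I(X;Z)=I(Y;U\mid X)+I(X;U\mid Z_0).
\]
\end{theorem}
\begin{proof}
The variable $Z_0$ exists because $X$ is bounded in a separable Banach space. We have $\E[X\mid Z_0]=Z_0$, and $(X,Z)$ has the law of $(X,Z_0)$. With \eqref{eq:regret}, this yields calibration and the regret identities. Since $X$ is a function of $Y$ and $Z_0$ is a function of $U$,
\[
 I(Y;U)=I(X;Z_0)+I(X;U\mid Z_0)+I(Y;U\mid X),
\]
while $I(Y;Z)=I(X;Z)=I(X;Z_0)$. Finally, any calibrated channel from $X$ is itself a retained state, whose regrets are $\E\min_aZ(t,a)$ by \eqref{eq:regret}.
\end{proof}

\subsection{The coding theorem as a cycle}
Take $n$ independent copies $(\Theta_i,Y_i)$ and an independent shared seed $S$. A code of rate $n^{-1}\log K$ maps $(Y^n,S)$, possibly at random, to $J\in[K]$. Given a task, the decoder chooses actions $\widehat a_{t,i}(J,S)$. The distortion is
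\[
 D_n=\sup_t\frac1n\sum_{i=1}^n
 \bigl\{\E\ell_t(\widehat a_{t,i}(J,S),\Theta_i)-b_Y(t)\bigr\}.
\]
As in \cite{sol}, $\Rop(D)$ is the infimum of the asymptotic rates at which $\limsup_nD_n\le D$ is possible.

Write $\nu$ for the law of $X$ and $\PP(\EE)$ for the probability measures on $\EE$. A \emph{split} is a probability measure $\mu$ on $\PP(\EE)$ with $\int q\,\mu(dq)=\nu$. On the set $\MM$ of splits, define the affine functionals
\[
 F(\mu)=\int\KL(q\Vert\nu)\,\mu(dq),\qquad
 v_t(\mu)=\int\Bigl[\min_a\int x(t,a)\,q(dx)\Bigr]\mu(dq).
\]
The splitting program and its dual are
\begin{align}
 \Rsp(D)&=\inf\{F(\mu):\mu\in\MM,\ v_t(\mu)\le D\text{ for all }t\},\label{eq:split}\\
 \Rdu(D)&=\sup_\Lambda\inf_{\mu\in\MM}
 \Bigl\{F(\mu)+\int_T\bigl(v_t(\mu)-D\bigr)\Lambda(dt)\Bigr\},\label{eq:dual}
\end{align}
where $\Lambda$ ranges over finite nonnegative measures on $T$. Writing $\Lambda$ as a multiple of a probability measure and applying Fubini's theorem turns \eqref{eq:dual} into the least-favorable-mixture formula \cite[(12)]{sol}.

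\begin{theorem}[Future-task coding]\label{thm:main}
In the compact setting, for every $D\ge0$,
\[
 \boxed{\Rop(D)=\RT(D)=\Rsp(D)=\Rdu(D).}
\]
The infimum in \eqref{eq:split} is attained. The supremum in \eqref{eq:dual} may be restricted to finitely supported measures.
\end{theorem}

In \cite{sol}, the last equality is asserted under strict feasibility. Here that condition is not needed.

To code, both parties list independent samples of the retained block, and the encoder names the first one that passes a likelihood test. To obtain multipliers, we penalize the violations of the first $k$ tasks and weight each task by its violation at the penalized optimum. To close the cycle, we observe that every coordinate of a code defines a split. Appendices~\ref{app:achieve}--\ref{app:converse} contain the complete proof, one inequality in each.

No step approximates the tasks uniformly. The compact setting can therefore be removed.

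\begin{corollary}[Arbitrary task families]\label{cor:all}
For every family $\TT$ of finite-action tasks with losses in $[0,1]$, and every $D\ge0$, we have $\Rop(D)=\RT(D)$. The action counts need not be bounded.
\end{corollary}

The seed is part of the definition of $\Rop$, and our code uses it. In the compact setting it can be removed afterward, which recovers the deterministic codes built in \cite{sol}. Appendix~\ref{app:extra} proves this remark and the corollary.

\section{Two boundaries from one martingale}\label{sec:boundary}
We next ask when the rate is finite. Let evidence arrive along a filtration $\mathcal H_n$ increasing to $\sigma(Y)$ modulo null sets. A \emph{finite summary} is a finite-valued variable measurable with respect to some $\mathcal H_n$, and $\Gamma_\TT$ is the infimum of $\Delta_\TT$ over finite summaries. Call a retained state \emph{dominated} if $P_{\Theta,U}\ll P_\Theta\otimes P_U$. Then
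\begin{equation}\label{eq:classes}
 \{\text{finite summaries}\}\subset\{I(Y;U)<\infty\}
 \subset\{I(\Theta;U)<\infty\}\subset\{\text{dominated states}\}.
\end{equation}

\begin{theorem}[Finite-information boundaries; {\cite[Theorems 4 and 5]{sol}}]\label{thm:boundary}
Define $\gamma$ in either of the following cases.
\begin{enumerate}
\item[(a)] All tasks have $d$ actions. Let $\mathcal B$ be the closure of $\{(\ell_t,b_Y(t)):t\in\TT\}$ in $L^\infty(P_\Theta)^d\times[0,1]$, with the weak-star topology on losses, and let $\gamma=\sup_{(\ell,c)\in\mathcal B}\{b_Y(\ell)-c\}$.
\item[(b)] The family contains all tasks, with all finite action counts. Let $\gamma$ be the mass $s$ of the part of $P_{\Theta,Y}$ singular to $P_\Theta\otimes P_Y$.
\end{enumerate}
Then the infimum of $\Delta_\TT$ over each class in \eqref{eq:classes} is $\gamma$. In particular,
\[
 \boxed{\Gamma_\TT=\gamma=\inf\{D:\RT(D)<\infty\}.}
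\]
In (a), the supremum is attained. In (b), a single sequence of tasks, determined by the experiment, gives the lower bound for every dominated state.
\end{theorem}

One increasing sequence of finite summaries, chosen without reference to the tasks, approaches both floors. In (b), its likelihood ratios converge to the density on the absolutely continuous part, which gives the upper bound. They diverge on the singular part, and their level sets give the hard tasks. As in \cite{sol}, these tasks ask for a set of small prior mass containing the source. Markov's inequality now replaces the topological construction of the sets. The proof is in Appendix~\ref{app:boundary}.

\section{Collective reach from a union bound}\label{sec:spectrum}
Let $Y=\Theta=(B,W_1,W_2,\ldots)$ be independent fair bits. Fix $0<\alpha<1$ and $0\le\beta\le1$, and set
\[
 Q=\frac1{\log(1/\alpha)},\qquad
 \rho=1-\beta+\frac2Q,\qquad
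 s_j=\max\{1,\lfloor2^{\beta j}/2\rfloor\}.
\]
A task of depth $j\ge1$ names a set $G\subset\{0,1\}^j$ with $1\le|G|\le s_j$ and requests the bit $B\oplus\ind\{(W_1,\ldots,W_j)\in G\}$. Its response has amplitude $\alpha^{j-1}$, and an error costs $w_j=\alpha^{2(j-1)}$. The family $\TT_\beta$ consists of these tasks, a unit-weight request for $B$, and a null task. Let $V_\beta(K)$ be the optimal worst-task loss with a $K$-valued message, allowing random encoders and a shared seed.

\begin{theorem}[Composition spectrum; {\cite[Theorem 7]{sol}}]\label{thm:spectrum}
With constants depending only on $\alpha$ and $\beta$,
\[
 \boxed{V_\beta(K)\asymp K^{-\rho},\qquad
 \mathsf R_{\TT_\beta}(D)=\frac{Q}{2+(1-\beta)Q}\log\frac1D+O(1)\quad(D\downarrow0).}
\]
The source law, the supremum metric on responses, and the individual-task rate curves at each depth do not depend on $\beta$. No single task determines the source.
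\end{theorem}

The digit $W_j$ is a parity of about $2^j/s_j$ permitted answers. A union bound and Fano's inequality therefore give the information converse, and the cardinality converse follows from $I\le\log K$. We keep the prefix code and the digitwise entropy sum of \cite{sol}. The random-subset identity, the collision estimate, and the comparison with an unmasked family are no longer needed. See Appendix~\ref{app:spectrum}.

\section{Consequences and conclusions}
Future-task information is a coding rate because a channel can be simulated at the price of its mutual information. The size of the task family plays no part in that fact. It enters only through the choice of the channel.

This connects results that previously had different scopes. The compact setting forces a zero floor, so the original coding theorem did not cover any family with $\Gamma_\TT>0$. By Corollary~\ref{cor:all}, both floors in Theorem~\ref{thm:boundary} are thresholds for block coding: $\Rop(D)$ is finite for $D>\gamma$ and infinite for $D<\gamma$.

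The results of \cite{sol} on parities, general nested hierarchies, reuse, acquisition, and computation are not treated here. Our code searches an exponentially long list, and we make no claim about its efficiency.

\clearpage
\begin{center}{\Large\bfseries Supplementary proofs}\end{center}
\appendix

\section{The four inequalities}

\subsection{Rejection sampling: \texorpdfstring{$\Rop\le\RT$}{achievability}}\label{app:achieve}
Let $\Delta_\TT(U)\le D$ and $I=I(Y;U)<\infty$. Fix $\epsilon>0$ and put
\[
 L=2^{n(I+\epsilon)},\qquad K=\lceil nL\rceil,\qquad
 f=\frac{dP_{Y^n,U^n}}{d(P_{Y^n}\otimes P_{U^n})},
\]
where the pairs $(Y_i,U_i)$ are iid. The seed consists of independent variables $C_1,\ldots,C_K$ with law $P_{U^n}$ and $\tau_1,\ldots,\tau_K$ uniform on $[0,L]$. The encoder sends the first index $J$ with $\tau_J\le f(Y^n,C_J)$, or $J=1$ if there is none.

Given $Y^n$, the trials are independent. Each succeeds with probability at most $1/L$, because $f(Y^n,\cdot)$ has $P_{U^n}$-integral one. Summing over the position of the first success, the density of $(Y^n,C_J)$ with respect to $P_{Y^n}\otimes P_{U^n}$ is at least
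\[
 \sum_{k=0}^{K-1}\Bigl(1-\frac1L\Bigr)^k\frac{\min(f,L)}L
 \ge(1-e^{-n})\,f\,\ind\{f\le L\}.
\]
The total variation distance between the laws of $(Y^n,C_J)$ and $(Y^n,U^n)$ is thus at most
\[
 \delta_n=e^{-n}+\Prob\{\log f(Y^n,U^n)>n(I+\epsilon)\}.
\]
Here $\log f(Y^n,U^n)$ is a sum of $n$ iid integrable terms of mean $I$, so $\delta_n\to0$.

Given $t$, the decoder applies the Bayes rule $a_t$ for $U$ to each letter of $C_J$. By \eqref{eq:regret}, its average regret is the mean of $n^{-1}\sum_iX_i(t,a_t(C_{J,i}))$, a $[0,1]$-valued function of $(Y^n,C_J)$. At $(Y^n,U^n)$, the same function has mean $\Delta_t(U)\le D$. Hence $D_n\le D+\delta_n$, while the rate tends to $I+\epsilon$. Take the infimum over $\epsilon$ and $U$.

\subsection{Posteriors: \texorpdfstring{$\RT\le\Rsp$}{splitting}}
For a retained state $U$, the law $\mu$ of the posterior $P_{X\mid U}$ is a split. The chain rule for relative entropy and \eqref{eq:regret} give
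\begin{equation}\label{eq:dictionary}
 I(X;U)=F(\mu),\qquad \Delta_t(U)=v_t(\mu).
\end{equation}
Every split arises in this way. Indeed, the measure $q(dx)\mu(dq)$ has $x$-marginal $\nu$, and its disintegration is a channel from $X$ whose output $U=q$ has posterior $q$. For this channel $I(Y;U)=I(X;U)$, which proves the inequality.

\subsection{A quadratic penalty: \texorpdfstring{$\Rsp\le\Rdu$}{duality}}\label{app:penalty}
We use three standard facts about weak convergence on a compact metric space. The probability measures again form a compact metrizable space; relative entropy is lower semicontinuous \cite{posner}; and the integral of a nonnegative lower semicontinuous function is lower semicontinuous in the measure. The barycenter condition is closed, so $\MM$ is compact. Moreover, $F$ is lower semicontinuous, and each $v_t$ is continuous because its integrand is. By bounded convergence, $v_t(\mu)$ is also continuous in $t$. It is therefore enough to impose the constraints along a dense sequence $t_1,t_2,\ldots$.

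Let $\mu_k$ minimize
\[
 F(\mu)+\frac k2\sum_{i\le k}\bigl(v_{t_i}(\mu)-D\bigr)_+^2
\]
over $\MM$. The minimum is finite, since $F$ vanishes at the point mass on $\nu$. Put $e_{ki}=(v_{t_i}(\mu_k)-D)_+$. For any split $\mu$ with $F(\mu)<\infty$, the derivative at $\mu_k$ along the segment toward $\mu$ is nonnegative:
\[
 F(\mu)-F(\mu_k)+k\sum_{i\le k}e_{ki}\bigl(v_{t_i}(\mu)-v_{t_i}(\mu_k)\bigr)\ge0.
\]
This says that $\mu_k$ attains the inner infimum in \eqref{eq:dual} for the measure $\Lambda$ that places mass $ke_{ki}$ at $t_i$, $i\le k$. Evaluating that infimum gives
\begin{equation}\label{eq:penalty}
 F(\mu_k)+k\sum_{i\le k}e_{ki}^2\le\Rdu(D).
\end{equation}
If $\Rdu(D)=\infty$, there is nothing to prove. Otherwise \eqref{eq:penalty} and $F\ge0$ force $e_{ki}\to0$ for each $i$. Any limit point $\mu_*$ of $(\mu_k)$ is then feasible and satisfies $F(\mu_*)\le\Rdu(D)$.

\subsection{The converse: \texorpdfstring{$\Rdu\le\Rop$}{closing the cycle}}\label{app:converse}
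Take any code, and absorb the decoder's randomness into $S$. Since the copies are independent, $U=(J,S)$ is a retained state for each $(\Theta_i,Y_i)$. Let $\mu^{(i)}$ be the corresponding split. By \eqref{eq:super} and \eqref{eq:dictionary},
\[
 \sum_iF(\mu^{(i)})\le I(X^n;J\mid S)\le\log K,\qquad
 \sum_iv_t(\mu^{(i)})\le nD_n\quad\text{for all }t.
\]
Test the inner infimum in \eqref{eq:dual} at the split $n^{-1}\sum_i\mu^{(i)}$. For each $\Lambda$, that infimum is at most
\[
 \frac1n\log K+\Lambda(T)(D_n-D).
\]
Let $n\to\infty$ along any codes with $\limsup_nD_n\le D$, and then take the supremum over $\Lambda$. This closes \eqref{eq:cycle}.

If the common value is finite, $\mu_*$ attains it. If it is infinite, every feasible split does, for instance the split induced by $U=X$. Finally, \eqref{eq:penalty} used only finitely supported measures, so the cycle also holds with the dual restricted to them. Theorem~\ref{thm:main} is proved.\qed

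\subsection{Two additions}\label{app:extra}
\begin{proof}[Proof of Corollary~\ref{cor:all}]
For each $d$, the tasks with $d$ actions lie in the separable space $L^1(P_\Theta)^d$. Choose a countable dense subfamily for each $d$, and let $T$ be their union. If $\sum_a\|\ell_t(a,\cdot)-\ell_{t'}(a,\cdot)\|_1\le\epsilon$, then the risks of any random action in tasks $t$ and $t'$ differ by at most $\epsilon$. Restricting to $T$ therefore changes neither $\Delta_\TT(U)$ nor the distortion of an optimally decoded code.

Now $X$ takes values in the compact metrizable cube $\EE=\prod_{t\in T}\prod_a[0,1]$, whose coordinates are continuous. Appendices~\ref{app:achieve}--\ref{app:converse} apply unchanged, with $t_1,t_2,\ldots$ listing all of $T$.
\end{proof}

\paragraph{Removing the seed in the compact setting.}
Fix the seed of the code in Appendix~\ref{app:achieve} at a value $\sigma$ and decode optimally. The average regret is
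\[
 r_\sigma(t)=\frac1n\sum_{i\le n}\sum_{j\le K}\min_a
 \E\bigl[X_i(t,a)\ind\{J(Y^n,\sigma)=j\}\bigr].
\]
Thus $r_S$ is a bounded random element of $C(T)$ with $\E r_S\le D_n$. Averages of iid integrable elements of a separable Banach space converge in norm to their mean almost surely \cite{mourier}. Hence some seeds $\sigma_1,\ldots,\sigma_m$ satisfy $\sup_tm^{-1}\sum_lr_{\sigma_l}(t)\le D_n+1/n$. Concatenating their codes gives a deterministic code of the same rate with distortion at most $D_n+1/n$. Longer blocks are served by repeating it and ignoring fewer than $mn$ letters.

\section{The two boundaries}\label{app:boundary}
Because $L^1(P_Y)$ is separable, each $\mathcal H_n$ is countably generated modulo null sets. List generators for all of them, and let $A_m$ record the indicators of the first $m$. These are finite summaries, and $\sigma(A_m)$ increases to $\sigma(Y)$ modulo null sets. By \eqref{eq:classes}, it suffices to show that every dominated state has $\Delta_\TT\ge\gamma$ and that the decreasing limit $\gamma'=\lim_m\Delta_\TT(A_m)$ is at most $\gamma$. For a dominated $U$, write $k=dP_{\Theta,U}/d(P_\Theta\otimes P_U)$.

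\subsection{A fixed number of actions}
The set $\mathcal B$ is compact and metrizable, since $L^1(P_\Theta)$ is separable. By bounded convergence,
\[
 b_U(\ell)=\int\min_a\Bigl[\int\ell(a,\theta)k(\theta,u)P_\Theta(d\theta)\Bigr]P_U(du)
\]
is continuous on $\mathcal B$. Since $b_U\ge b_Y$, we obtain $\Delta_\TT(U)=\max_{\mathcal B}\{b_U(\ell)-c\}\ge\gamma$.

In particular, the sets $\{(\ell,c)\in\mathcal B:b_{A_m}(\ell)-c\ge\gamma'\}$ are nonempty, compact, and decreasing. At a common point $(\ell,c)$, martingale convergence gives $b_{A_m}(\ell)\to b_Y(\ell)$. Therefore $\gamma\le\gamma'\le b_Y(\ell)-c\le\gamma$. This proves (a), including attainment.

\subsection{All finite menus}
Let $P=P_{\Theta,Y}$, $P_0=P_\Theta\otimes P_Y$, and $h=dP/d(P+P_0)$. The Lebesgue decomposition says that $p=h/(1-h)$ satisfies
\[
 \int p\,dP_0=1-s,\qquad P\{p=\infty\}=s.
\]
For labels $a$ of positive probability, put
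\[
 p_m(\theta,a)=\frac{\Prob(A_m=a\mid\Theta=\theta)}{\Prob(A_m=a)}.
\]
Evaluated at $a=A_m(y)$, this is the density of $P$ relative to $P_0$ on $\sigma(\Theta,A_m)$. Thus $p_m/(1+p_m)$ is the conditional expectation of $h$ given $(\Theta,A_m)$ under $(P+P_0)/2$. That measure has $Y$-marginal $P_Y$, so these $\sigma$-fields generate the whole product $\sigma$-field modulo its null sets. By martingale convergence, $p_m\to p$ almost everywhere under both $P$ and $P_0$.

For the upper bound, let the decoder draw $Y'$ from $P_Y(\,\cdot\mid A_m)$ and act as if $Y'$ were the evidence. The law of $(\Theta,Y')$ is $p_mP_0$. Both this law and $P$ are at least $\min(p_m,p)P_0$. The regret in any task is at most their total variation distance, so dominated convergence gives
\[
 \Delta_\TT(A_m)\le1-\int\min(p_m,p)\,dP_0\longrightarrow s.
\]

For the lower bound, given an integer $M\ge1$, choose $m$ with $P\{p_m>M^2\}\ge s-1/M$. In task $t_M$, the actions are the labels of $A_m$. Action $a$ wins, with loss zero, if $p_m(\Theta,a)>M^2$; otherwise its loss is one. Full evidence can play $A_m$ and win with probability at least $s-1/M$. Each fixed action wins with prior probability at most $M^{-2}$, because $\E p_m(\Theta,a)=1$. A rule based on $U$ therefore wins with probability at most $M\cdot M^{-2}+P_{\Theta,U}\{k>M\}$. Hence
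\[
 \Delta_{t_M}(U)\ge s-\frac2M-P_{\Theta,U}\{k>M\}\longrightarrow s.
\]
The tasks $t_M$ do not depend on $U$. This proves (b).\qed

\section{The composition spectrum}\label{app:spectrum}
Full evidence makes no errors, so regret equals loss. Put $c_j=w_js_j2^{-j}\le1$. Since $2^{\beta j}/4\le s_j\le2^{\beta j}$ and $\alpha^2=2^{-2/Q}$,
\[
 \tfrac14\,2^{-\rho j}\le c_j\le\alpha^{-2}2^{-\rho j}.
\]

\subsection{The upper bounds}
Store the $n\ge1$ bits $B,W_1,\ldots,W_{n-1}$. They answer the request for $B$ and all tasks of depth below $n$. At depth $j\ge n$, answering $B$ costs at most $c_j\le\alpha^{-2}2^{-\rho n}$. Taking $n=\lfloor\log K\rfloor$ gives $V_\beta(K)\le\alpha^{-2}2^\rho K^{-\rho}$; for $K=1$ this bound is trivial. Taking $n=\lceil\rho^{-1}\log(1/(\alpha^2D))\rceil$ gives the upper bound on the rate, because $1/\rho=Q/(2+(1-\beta)Q)$.

\subsection{The lower bounds}
Suppose that $U$ has loss at most $D>0$ in every task. Since $s_j\le2^{j-1}$, the words of length $j$ ending in $1$ can be partitioned into $m=\lceil2^{j-1}/s_j\rceil\le2^j/s_j$ permitted sets. Add the $m$ requested bits modulo two, and add $B$ if $m$ is odd. The result is $W_j$. Applying the same operation to the decoded answers estimates $W_j$ with error probability at most
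\[
 D+\frac{mD}{w_j}\le\frac{2D}{c_j}\le8D\,2^{\rho j}.
\]
Let $n=\lfloor\rho^{-1}\log(1/(16D))\rfloor$. For $1\le j\le n$, this error is at most $2^{-1-\rho(n-j)}$. By \eqref{eq:super} and Fano's inequality,
\begin{equation}\label{eq:lower}
 I(\Theta;U)\ge n-C_\rho\ge\frac1\rho\log\frac1{16D}-1-C_\rho,
 \qquad C_\rho=\sum_{i\ge0}h_2(2^{-1-\rho i})<\infty.
\end{equation}
The bound is trivially true if $n\le0$, so it holds for all $D>0$. It proves the rate converse. A $K$-valued message together with an independent seed has $I(\Theta;U)\le\log K$. Then \eqref{eq:lower} gives $D\ge2^{-4-\rho(1+C_\rho)}K^{-\rho}$, which is the cardinality converse.

\subsection{What does not depend on the reach}
Two sources with different $B$ are at response distance one. Suppose they share $B$ and first differ at $W_j$. Tasks of smaller depth agree on them, a singleton task of depth $j$ separates them, and deeper tasks have smaller amplitude. Their distance is thus $\alpha^{j-1}$ for every $\beta$. Finally, the mask $B$ makes each nonnull answer a single fair bit. Such an answer cannot determine the source, and its rate curve is the Bernoulli rate--distortion function $1-h_2(\min\{D/w,1/2\})$, which depends only on its weight $w$. Theorem~\ref{thm:spectrum} follows.\qed

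\end{document}
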